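# Equivariant Inference from Demonstrations of a Symmetry: An Efficient Estimator and Low-Degree Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A known finite symmetry group $G$ can divide the number of samples needed to learn a conditional distribution by $|G|$. We ask how much of this saving can be obtained efficiently from *demonstrations*: pairs $(x,hx)$ that may be unreliable and may not name $h$. We consider two variables with $n$ values each, uniform marginals, a bounded density ratio and Poisson sampling, under the spectral contrastive loss.

For free actions, we give a polynomial-time estimator that saves any factor $t\lesssim|G|$ from $\tilde O(t^2)$ reliable demonstrations on the input alone, provided this number is at most $n$. We then bound the saving of every low-degree estimator by a single parameter of the demonstration protocol, when $n$ is polynomially large in $|G|$ and in the number of demonstrations.

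In this regime, for $t$ above a power of $\log n$ and up to logarithmic factors, the two bounds meet at $t^2$ demonstrations for chosen transformations and at $|G|t^2$ for random named ones. For random unnamed transformations, low-degree estimators need at least $|G|^2t^2$, and at least $|G|^2t^4$ if $G$ has a direct factor of order two.

## 1 Introduction

Regression, conditional probabilities and conditional quantiles can all be read from the conditional expectation operator. Ordoñez-Apraez et al. (2025) learn this operator with equivariant features and argue that symmetry multiplies the effective sample size. Their method must be told how the group acts on both variables. They leave partial or uncertain knowledge of the symmetry as future work.

Such knowledge usually arrives as examples. One can record an object before and after a transformation without having a formula for its effect on the sensors. Invariant self-supervised learning uses such pairs without recording the transformation. Equivariant methods record it (Dangovski et al., 2022), or apply one transformation to many inputs (Gupta et al., 2024).

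We ask *how many samples a given amount of such information replaces*. Unlimited computation trivializes the question, because a search over all actions nearly matches a learner who knows the true one (Prop. 3.2). The question therefore concerns efficient estimators. We study it on finite domains, with polynomial-time upper bounds and lower bounds for low-degree estimators.

**Contributions** All results are for the model of Secs. 2 and 3.

1. **An estimator** that needs neither action, tolerates false demonstrations and approximate symmetry, and runs in polynomial time (Thm. 5.1).
2. **A lower bound for every demonstration protocol.** For free actions on large domains, the saving of a low-degree estimator is bounded by the protocol's *overlap*, up to logarithms (Thm. 5.2).
3. **A square-root law.** In that regime, the bounds meet at a saving of $\min(|G|,\sqrt Q)$ from $Q$ reliable, well-chosen demonstrations, up to logarithms. No sample-independent choice of $Q$ queries to the input action improves on this for low-degree estimators.
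4. **A separation** between invariant and equivariant supervision in the same regime (Cor. 5.3).

**Paper Structure** Sec. 2 reviews the operator and the model of computation. Sec. 3 defines demonstrations. Sec. 4 gives the estimator and Sec. 5 the guarantees. App. A discusses related work, and Apps. B and C contain the proofs.

## 2 Background

**Conditional Expectation Operator** Let $|\mathcal X|=|\mathcal Y|=n\ge2$, and let $P$ be a law on $\mathcal X\times\mathcal Y$ with uniform marginals. Its density ratio is $\kappa=n^2P$, and we assume $\kappa\le2$ throughout. The conditional expectation operator is
$$[\mathsf Ef](x)=\frac1n\sum_y\kappa(x,y)f(y).$$
The *risk* of an estimator is
$$\mathbb E\|\hat\kappa-\kappa\|^2,\qquad \|f\|^2=n^{-2}\sum_{x,y}f(x,y)^2.$$
This is the excess spectral contrastive loss of Kostic et al. (2024), and equals the expected squared Hilbert–Schmidt error of the operator. It therefore bounds the mean squared error for every conditional probability and for every observable of unit norm.

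**Sampling** We observe a Poisson number of independent pairs, with mean $N\le n^2$. Put $s=N/n^2$. The counts of the cells $(x,y)$ are then independent Poisson variables with means $s\kappa(x,y)$.

**Low-Degree Estimators** An estimator has *degree $D$* if each $\hat\kappa(x,y)$ is a sum of square-integrable functions, each depending on at most $D$ counts. Its dependence on side information and on a random seed is unrestricted. The class contains all degree-$D$ polynomials of the counts. Averaging the histogram over a known action has degree one.

Failure at polylogarithmic degree is standard evidence of computational hardness (Schramm & Wein, 2022). It is not a proof that all polynomial-time algorithms fail.

We write $\lesssim$ for inequality up to an absolute constant. A tilde hides powers of $\log n$.

## 3 Problem Formulation

A finite group $G$ of order $g$ acts on $\mathcal X$ and on $\mathcal Y$, and **the actions are unknown**. The symmetry prior is $\kappa(hx,hy)=\kappa(x,y)$ for all $h\in G$. We write $\kappa^G$ for the average of $\kappa$ over this joint action, so $\|\kappa-\kappa^G\|$ measures misspecification. An action is *free* if only the identity fixes a point.

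A *demonstration of $h$ with reliability $p\in(0,1]$* is a pair $(x,x')$ in which $x$ is uniform on $\mathcal X$. With probability $p$ it is true, meaning $x'=hx$. Otherwise $x'$ is uniform and independent of $x$. Demonstrations are independent of the sample.

**Definition 3.1 (Protocol and overlap).** A protocol produces $Q$ independent triples $(x_j,x_j',z_j)$. For each $j$, an element $h_j\ne1$ and a tag $z_j$ are drawn from a known joint law, and $(x_j,x_j')$ is a demonstration of $h_j$. The *overlap* $\Gamma$ is defined by
$$\Gamma^2=p^2\max_{h\in G}\sum_{j=1}^Q\mathbb E\big[\mathbb P(h_j=h\mid z_j)^2\big].$$

Three protocols are of particular interest.

- **Chosen.** The learner picks each $h_j$ in advance. Then $\Gamma^2\le p^2Q$.
- **Named.** Each $h_j$ is uniform on $G\setminus\{1\}$ and $z_j=h_j$. Then $\Gamma^2=p^2Q/(g-1)$.
- **Unnamed.** Each $h_j$ is uniform on $G\setminus\{1\}$ and there is no tag. Then $\Gamma^2=p^2Q/(g-1)^2$.

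We also consider *queries*, in which the learner submits $(x,h)$ and receives $hx$. A query may depend on earlier answers, but not on the sample.

An estimator has *gain $t$* if, at $N=n^2/t$, its risk is at most $1/10$ for all free actions and all invariant $\kappa$. The following benchmark uses standard arguments (App. B.2).

**Proposition 3.2.** *Let the actions be free, $\kappa$ be invariant and $2g\mid n$. Even with both actions known, the minimax risk is $\gtrsim\min\{1,n^2/(gN)\}$. With neither known, exhaustive search has risk $\lesssim n^2/(gN)+n\log n/N$.*

Thus the best possible gain has order $g$ when $g\le n/\log n$, and unlimited computation attains it without demonstrations.

## 4 Method for Learning from Demonstrations

The estimator uses demonstrations on inputs to find permutations of the outputs. It multiplies these permutations to obtain many more, and then pools the inputs whose conditional distributions agree after permutation.

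It receives $k=\lceil\log_2n\rceil$ batches. Batch $l$ contains $q$ independent demonstrations $(x_{lj},x'_{lj})$ of one element $h_l$. Split the sample at random into five parts. Let $U_1,\dots,U_5$ be their count tables divided by $s/5$. All entries are independent and unbiased for $\kappa$, with variance at most $10/s$.

**Step 1: Match the Outputs** For each $l$, compute
$$\hat A_l(y,y')=\frac1q\sum_{j=1}^qU_1(x_{lj},y)\,U_2(x'_{lj},y').$$
Let $\beta_l$ be a permutation of $\mathcal Y$ that maximizes $\sum_y\hat A_l(y,\beta_ly)$.

**Step 2: Compare the Inputs** For $\omega\in\{0,1\}^k$, put $\beta_\omega=\beta_1^{\omega_1}\cdots\beta_k^{\omega_k}$ and
$$\hat d_\omega(x,x')=\frac1n\sum_y\big(U_3(x,y)-U_3(x',\beta_\omega y)\big)\big(U_4(x,y)-U_4(x',\beta_\omega y)\big).$$
Let $\hat d(x,x')$ be the minimum over $\omega$, attained by the permutation $\beta_{xx'}$.

**Step 3: Pool** For each $x$, find the probability vector $w_x$ on $\mathcal X$ that minimizes
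$$\sum_{x'}w(x')\hat d(x,x')+\frac{10}s\sum_{x'}w(x')^2 .$$
Output $\hat\kappa(x,y)=\sum_{x'}w_x(x')U_5(x',\beta_{xx'}y)$, clipped to $[0,2]$.

Step 1 solves linear assignment problems, and Step 3 projects onto a simplex. The total cost is $O(n^4)$ arithmetic operations. The estimator uses neither $p$ nor the group law. It need not recover the action, which $\kappa$ may not determine.

## 5 Inference and Learning Guarantees

**Theorem 5.1 (Upper bound).** *Let a finite group $G$ act in any way on $\mathcal X$ and $\mathcal Y$, and let $\kappa$ be as in Sec. 2, not necessarily invariant. Let $h_1,\dots,h_k$ be independent and uniform on $G$, and let $q\le n$. Then*
$$\mathbb E\|\hat\kappa-\kappa\|^2\lesssim\frac{n\,|\mathcal X/G|}N+\frac{n^2\log^4n}{Np\sqrt q}+\|\kappa-\kappa^G\|^2\log^2n .$$

*Proof.* See App. B.1. ∎

For free actions the first term is $n^2/(gN)$, the rate with full knowledge. The second term is the price of replacing that knowledge by demonstrations.

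**Theorem 5.2 (Lower bound).** *There is an absolute constant $C$ with the following property. Let $G$ be any group of order $g$, let $n\ge C$ with $2g\mid n$, and let $D\ge1$. Suppose the learner knows $G$ and has one of the following.*

*(a) $Q$ demonstrations from any protocol, where $n\ge Cg(g^3+Q^2)$. Put $R=1+\Gamma+\sqrt{\log g}$.*

*(b) The answers to $Q\le n/8$ queries, where $n\ge2g^2$. Put $R=1+\sqrt Q$.*

*(c) $Q$ unnamed demonstrations, where $G=G_0\times C_2$, $g\ge4$ and $n\ge Cg(g^3+Q^2)$. Put $R=(1+p\sqrt Q/g)^{1/2}$.*

*If*
$$1\le N\le\frac{n^2}{(CD)^C\,R},\tag{1}$$
*then every degree-$D$ estimator has risk at least $1/5$ for some free actions and some invariant $\kappa$ with values in $\{1/2,3/2\}$.*

*Proof.* Lemma C.2 reduces the claim to bounds on cumulants. Lemmas C.3 and C.4 reduce these to counting problems, which Lemma C.5 solves. App. C.5 combines the steps. ∎

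On these instances, the constant estimator $\hat\kappa=1$ has risk $1/4$.

| Protocol | Sufficient in polynomial time | Necessary at polylogarithmic degree |
|---|---|---|
| Chosen | $\tilde O(t^2/p^2)$ | $\tilde\Omega(t^2/p^2)$ |
| Named | $\tilde O(gt^2/p^2)$ | $\tilde\Omega(gt^2/p^2)$ |
| Unnamed | no bound proved | $\tilde\Omega(g^2t^2/p^2)$ |
| Unnamed, $G=G_0\times C_2$, $g\ge4$ | no bound proved | $\tilde\Omega(g^2t^4/p^2)$ |

*Table 1. Number of demonstrations for gain $t$, under the conditions of Cor. 5.3.*

**Corollary 5.3.** *The upper bounds of Table 1 hold when $1\le t\le g/C$ and $Ct^2p^{-2}\log^8n\le n$. For every $A$ there is $A'$ such that the lower bounds hold for degree $D\le\log^An$, whenever $\log^{A'}n\le t\le g$, $2g\mid n$ and $n\ge Cg(g^3+Q^2)$.*

*Proof.* Apply Thm. 5.1 with $q=\lceil Ct^2p^{-2}\log^8n\rceil$. The learner can generate demonstrations of the identity itself. The chosen protocol uses at most $kq$ demonstrations.

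In the named protocol, take $Q=2gq$ and extract the batches by their tags. Some batch has fewer than $q$ members with probability at most $ke^{-q/4}$, which adds negligibly to the bounded risk. Repeated elements can share a batch, since the proof of Thm. 5.1 does not use independence between batches given the $h_l$.

Conversely, Thm. 5.2 shows that gain $t$ forces $R>t/(CD)^C$. Substitute the values of $\Gamma$ in (a), and use (c) for the last row. ∎

For an example, take $p=1$ and $g\asymp n^{1/20}$, and ask for a gain of order $g$. Up to logarithms, $g^2$ chosen demonstrations or $g^3$ named ones suffice. Both reveal the action on a vanishing fraction of the inputs and on none of the outputs. Low-degree estimators need at least $g^4$ unnamed demonstrations, and at least $g^6$ if $G$ has a direct factor of order two.

The overlap explains these differences. Evidence that two outputs are related by $h$ accumulates only over demonstrations of that same $h$. A demonstration contributes the square of its posterior probability of being one.

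## 6 Conclusions

On large finite domains with uniform marginals and free actions, $Q$ chosen demonstrations of reliability $p$ give a gain of about $\min(|G|,p\sqrt Q)$. A polynomial-time estimator attains this gain, and low-degree estimators cannot exceed it by more than logarithmic factors. Spreading the demonstrations over the whole group costs a factor $|G|$ in their number. For low-degree estimators, hiding their names costs at least another factor $|G|$.

**Limitations and Future Work** The lower bounds cover low-degree estimators and side information collected independently of the sample. They concern the Hilbert–Schmidt loss rather than the operator norm, and they say nothing about polylogarithmic gains. We have no matching algorithm for unnamed demonstrations. Continuous domains and rank constraints are not treated.

# Appendix

## A Related Work

**Learning with Symmetry** Tahmasebi & Jegelka (2023) determine the gain from a known action in kernel regression. Ordoñez-Apraez et al. (2025) treat conditional distributions with known actions. Soleymani et al. (2026) efficiently find and exploit an unknown subgroup of bounded index, given the action of the ambient group. Mixon & Vose (2024) recover a group from complete orbits. In our setting no ambient action is given, and the demonstrations are far too few to determine one.

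**Matching Problems** Step 1 adapts seeded graph matching (Lyzinski et al., 2014; Mossel & Xu, 2020). Step 2 uses the random subset products of Erdős & Rényi (1965), and Step 3 is a form of neighborhood smoothing (Zhang et al., 2017).

The closest lower bounds concern graph alignment without seeds (Ding et al., 2023; Even & Ganassali, 2025) and feature matching, where a square-root threshold also appears (Even et al., 2025). Thm. 5.2 treats one table with a hidden internal symmetry, bounds prediction error, and quantifies the effect of partial and uncertain side information.

**Proof Techniques** Lemma C.2 adapts the cumulant bound of Schramm & Wein (2022), in the dual form of Sohn & Wein (2025), to coordinate degree (Kunisky, 2024). Lemma C.3 is a cluster expansion (Kotecký & Preiss, 1986). Lemma C.4 is a variant of an estimate of Féray (2018), made quantitative by Even et al. (2025). We prove the versions we need. The dependence on the demonstrations comes from Lemmas C.1 and C.5.

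## B Statistical Learning Theory

### B.1 Proof of Theorem 5.1

Put $\eta=\log^2n/(s\sqrt q)$. The risk is at most $4$, so we may assume $\eta\le1$. Define
$$A_l(y,y')=\frac1n\sum_x\kappa(x,y)\kappa(h_lx,y'),\qquad d_\omega(x,x')=\frac1n\sum_y\big(\kappa(x,y)-\kappa(x',\beta_\omega y)\big)^2 .$$
Let $\Delta_1=\max|\hat A_l-pA_l-(1-p)|$ and $\Delta_2=\max|\hat d_\omega-d_\omega|$, with maxima over all indices and arguments.

**Lemma B.1.** $\mathbb E\Delta_1+\mathbb E\Delta_2\lesssim\eta$.

*Proof.* For independent $W_j$ and $r\ge2$, Rosenthal's inequality (Johnson et al., 1985) gives
$$\Big\|\sum_j(W_j-\mathbb EW_j)\Big\|_r\lesssim r\Big(\sum_j\mathbb EW_j^2\Big)^{1/2}+r\Big(\sum_j\mathbb E|W_j|^r\Big)^{1/r}.$$
A product $W$ of entries from two different tables $U_a$ has $\mathbb EW^2\lesssim s^{-2}$ and $\|W\|_r\lesssim r^2s^{-2}$. Take $r=2+\log n$. A centered sum of at most $m\le n$ independent such products then has $L^r$ norm
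$$\lesssim\frac{\sqrt m\log n}s+\frac{\log^3n}{s^2}.\tag{2}$$
The same bound holds for the expected maximum of polynomially many such sums.

Given the $\beta_l$, each $n\hat d_\omega(x,x')$ consists of four sums of $n$ independent products and has mean $nd_\omega(x,x')$. Hence $\mathbb E\Delta_2\lesssim\eta$.

For $\Delta_1$, condition on the demonstrations. View a batch as a bipartite multigraph with edges $(x_{lj},x'_{lj})$, and let $M$ be the largest degree in any batch. Since $q\le n$ and both endpoints are uniform, $\mathbb EM\lesssim\log n$. By König's edge-coloring theorem, each batch splits into $M$ matchings. Within a matching the products are independent. By (2), the expected maximal deviation of $\hat A_l$ from its conditional mean is $\lesssim\eta+\eta^2$.

Given $h_l$, that conditional mean averages $q$ independent variables in $[0,4]$. Their expectation is $pA_l+(1-p)$, because the marginals are uniform. Hoeffding's inequality adds $O(\sqrt{\log n/q})=O(\eta)$. ∎

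*Each matching is an approximate symmetry.* Let $T_l(x,y)=(h_lx,\beta_ly)$ and $\delta_l=\|\kappa-\kappa\circ T_l\|$. For every permutation $\beta$,
$$\|\kappa-\kappa(h_l\,\cdot,\beta\,\cdot)\|^2=2\|\kappa\|^2-\frac2n\sum_yA_l(y,\beta y).$$
Comparing $\beta_l$ with the true action of $h_l$ on $\mathcal Y$ gives
$$\delta_l^2\le\|\kappa-\kappa(h_l\,\cdot,h_l\,\cdot)\|^2+4\Delta_1/p .$$
The first term has mean $2\|\kappa-\kappa^G\|^2$. Therefore
$$\mathbb E\delta_l^2\lesssim\|\kappa-\kappa^G\|^2+\eta/p.\tag{3}$$

*Products remain approximate symmetries.* Put $h_\omega=h_1^{\omega_1}\cdots h_k^{\omega_k}$. Composition with $T_l$ is an isometry, so telescoping gives
$$\frac1n\sum_xd_\omega(x,h_\omega x)\le\Big(\sum_l\delta_l\Big)^2.\tag{4}$$

*Products spread over orbits.* Let $w_x^*$ be the law of $h_\omega x$ for uniform $\omega$. If $\omega\ne\omega'$, some $h_l$ occurs exactly once in $h_{\omega'}^{-1}h_\omega$, so this product is uniform on $G$. Hence
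$$\mathbb E\sum_{x'}w_x^*(x')^2\le2^{-k}+\frac1{|Gx|}\le\frac2{|Gx|}.\tag{5}$$

*Pooling.* Condition on everything except $U_5$. By Jensen's inequality and independence across rows, the mean squared error in row $x$ is at most the objective of Step 3 plus $\Delta_2$. Comparing $w_x$ with $w_x^*$ bounds it by
$$2^{-k}\sum_\omega d_\omega(x,h_\omega x)+\frac{10}s\sum_{x'}w_x^*(x')^2+2\Delta_2 .$$
Average over $x$ and apply (3)–(5), Lemma B.1 and $\sum_x1/|Gx|=|\mathcal X/G|$. ∎

### B.2 Proof of Proposition 3.2

Split the sample in two, and let $U_1,U_2$ be the unbiased histograms. For each of the at most $(n!)^2$ pairs of free actions, average $U_1$ over orbits and clip to $[0,2]$. The candidate from the true pair has risk at most $4n^2/(gN)$.

Select the candidate $f$ that minimizes $\|f\|^2-2\langle f,U_2\rangle$. For each $f$, Bernstein's inequality for Poisson sums gives
$$|\langle f-\kappa,U_2-\kappa\rangle|\le\|f-\kappa\|^2/4+O(u/N)$$
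with probability at least $1-2e^{-u}$. By a union bound, the selected candidate has risk at most $12n^2/(gN)+O(n\log n/N)$.

For the lower bound, use (6) below with $\pi$ known and with $1/2$ replaced by $\theta=c\min\{1,(gs)^{-1/2}\}$. Flipping the sign of one color changes $4g$ Poisson means, at Kullback–Leibler cost $O(gs\theta^2)$. For small $c$, Assouad's lemma gives risk $\gtrsim\theta^2$. ∎

## C Low-Degree Lower Bounds

We prove cases (a) and (b) of Thm. 5.2 together, and give the changes for (c) at the end. We write $K_m$ for any quantity bounded by $(C_0m)^{C_0m}$, where $C_0$ is absolute and independent of $C$. The integer $m$ is always at most $D+1$. For large $C$, condition (1) implies $16(D+1)^2\le n/2$.

### C.1 The Hard Instance

Put $b=n/2$. Take two disjoint free $G$-sets $\Omega,\Omega'$ of size $b$, and call their elements *labels*. A *color* is an orbit of $G$ on $\Omega\times\Omega'$. Let $F$ give each color an independent uniform sign.

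Take $b$ *rows* and $b$ *columns*. Let $\pi$ map the rows onto $\Omega$ and the columns onto $\Omega'$ by independent uniform bijections. An *entry* is a row–column pair $e=(i,j)$, and $S_e=F(\pi(i),\pi(j))$. Let $\mathcal X$ consist of the signed rows and $\mathcal Y$ of the signed columns, and set
$$\kappa\big((i,\sigma),(j,\sigma')\big)=1+\tfrac12\sigma\sigma'S_{ij}.\tag{6}$$
The group moves rows and columns through their labels and preserves signs. These actions are free, $\kappa$ is invariant, and the marginals are uniform. It suffices to bound the risk averaged over $F$ and $\pi$.

A *marking* consists of:

- at most $b/2$ *marked* rows $i$, with laws $\nu_i$ on $\Omega$ that have disjoint supports;
- partitions of $\Omega$ and $\Omega'$ into *zones*, each a union of at most two orbits, such that every $\nu_i$ is supported in one zone.

We say that $\pi$ *follows* the marking if the marked rows get independent labels from the $\nu_i$, the other rows get the unused labels uniformly, and the columns get an independent uniform labeling.

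**Lemma C.1.** *After revealing further information to the learner, the following holds with probability at least $0.98$. Given all side information, $F$ keeps its law and is independent of $\pi$, and $\pi$ follows a marking.*

*In case (b), at most $2Q$ rows are marked, their labels are deterministic, and the zones are orbits.*

*In case (a), the marked rows form $Q$ pairs $(i_j,i_j')$, each with its own zone. Row $i_j$ has a deterministic label $a_j$, and*
$$\gamma^2:=\max_h\sum_j\nu_{i_j'}(ha_j)^2\lesssim R^2 .$$

*Proof.* In case (b), reveal the labels of the queried and returned rows. The remaining bijection is uniform.

In case (a), let $i_j,i_j'$ be the rows of demonstration $j$, and put $a_j=\pi(i_j)$. If the demonstration is false, put $d_j=\pi(i_j')$. If it is true, draw $d_j$ uniformly from $\Omega$. Reveal all $a_j$ and $d_j$. These labels are independent and uniform. They are also independent of $\pi$, the $(h_j,z_j)$, the signs and the truth values.

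With probability at least $1-2Q^2g/b\ge0.99$, they lie in $2Q$ different orbits. On this event, merge $Ga_j$ and $Gd_j$ into one zone, and let every other orbit be a zone.

Given the revealed labels, tags and signs, the labels $\pi(i_j')$ are independent, with values in $(Ga_j\setminus\{a_j\})\cup\{d_j\}$. Whatever their values, the tuple of all $i_j,i_j'$ is a uniform tuple of distinct rows. Conditioning on that tuple therefore gives a marking.

A true demonstration preserves the sign, while a false one does so with probability $1/2$. Thus $\nu_{i_j'}(ha_j)\le2p\,\mathbb P(h_j=h\mid z_j)$. For each $h$, the variables $p^2\mathbb P(h_j=h\mid z_j)^2$ are independent and lie in $[0,1]$, and their sum has mean at most $\Gamma^2$. By Chernoff's bound, the sum exceeds $2\Gamma^2+\log(100g)$ with probability at most $1/(100g)$. Take a union bound over $h$. ∎

From now on we condition on such side information and on the learner's seed.

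### C.2 From Estimators to Cumulants

For a set $H$ of entries, write $S^H=\prod_{e\in H}S_e$, and write $S_H$ for the list $(S_e)_{e\in H}$. Let $\operatorname{cum}$ denote the joint cumulant, and put
$$V_m=\sum_{|H|=m}\operatorname{cum}(S_H)^2,\qquad \lambda=\tfrac14\big(\exp(16s/3)-1\big)\lesssim s.$$

**Lemma C.2.** *Every degree-$D$ estimator has average risk at least*
$$\frac14\Big(1-2\lambda-\frac1{b^2}\sum_{m=1}^{D+1}m(2\lambda)^{m-1}V_m\Big).$$

*Proof.* Let $P_\pm$ be the law of the four counts at entry $e$ when $S_e=\pm1$. Write $P_\pm=(1\pm\xi_e)P_0$ with $P_0=(P_++P_-)/2$, and put $\psi_e=\xi_e/(1+S_e\xi_e)$. Given $S$, the $\psi_e$ are independent and centered. Their variance is $\chi^2(P_-\|P_+)/4=\lambda$.

Fix an entry $o$ and define
$$u=\sum_{|H|\le D}\operatorname{cum}(S_o,S_H)\prod_{e\in H}\psi_e .$$
Let $f$ depend only on the counts in a set $T$ of at most $D$ entries. Terms with $H\not\subseteq T$ contribute zero to $\mathbb E[uf]$. With $\mathbb E_0$ denoting expectation under the product of the $P_0$,
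$$\mathbb E[uf]=\sum_{W\subseteq T}\mathbb E_0[f\xi^W]\sum_{H\subseteq W}\operatorname{cum}(S_o,S_H)\,\mathbb ES^{W\setminus H}.$$
By the moment–cumulant formula, the inner sum is $\mathbb E[S_oS^W]$. Hence $\mathbb E[uf]=\mathbb E[S_of]$. By linearity, every degree-$D$ function $f$ satisfies
$$\mathbb E(f-S_o)^2=\mathbb E(f-u)^2+1-\mathbb Eu^2\ge1-\mathbb Eu^2 .$$

For $H\not\ni o$, put $c_H=\operatorname{cum}(S_o,S_H)$, and let
$$\rho_o=\sum_{H\not\ni o,\ |H|\le D}(2\lambda)^{|H|}c_H^2.$$
Since $S_o^2=1$ and $\mathbb ES_o=0$, we have $\operatorname{cum}(S_o,S_o)=1$. For nonempty $H\not\ni o$ we also have
$$\operatorname{cum}(S_o,S_o,S_H)=-\sum_{H'\subseteq H}c_{H'}c_{H\setminus H'}.$$
Orthogonality and Cauchy–Schwarz give $\mathbb Eu^2\le\rho_o+\lambda(1+\rho_o^2)$. Therefore $\mathbb E(f-S_o)^2\ge1-\rho_o-2\lambda$, the case $\rho_o>1$ being trivial.

Apply this to $f=2\sigma\sigma'(\hat\kappa-1)$ at each of the four cells of $o$, and average over $o$. ∎

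### C.3 Cluster Expansion

In case (a), every row and column is a *site*. In case (b), the sites are the columns and the unmarked rows. Let $V(H)$ be the set of sites met by $H$. The *components* $H_1,\dots,H_J$ of $H$ are the classes generated by sharing a site. Define
$$w(H)=\operatorname{cum}(S^{H_1},\dots,S^{H_J}).$$

**Lemma C.3.** *Suppose that, for every site $o$ and every $m\le D+1$,*
$$\sum_{|H|=m,\ o\in V(H)}w(H)^2\le K_mR^m.\tag{7}$$
*Then $V_m\le bK_mR^m$ for $m\le D+1$.*

*Proof.* Apply the moment–cumulant formula to components. It gives
$$Z:=\mathbb E\prod_e(1+z_eS_e)=\sum_{\mathcal H}\prod_{H\in\mathcal H}\zeta_H,\qquad\zeta_H=w(H)z^H,$$
where $\mathcal H$ ranges over families of nonempty sets of entries, no two of which share a site. Moreover, $\operatorname{cum}(S_H)$ is the coefficient of $z^H$ in $\log Z$.

Treat the $\zeta_H$ as indeterminates. If the sets in a monomial split into two nonempty groups with no common site, its coefficient in $\log Z$ is zero. Indeed, $Z$ factors once all other indeterminates are set to zero. Any monomial of degree $r$ has coefficient at most $r^r$ in absolute value, by the series for $\log(1+(Z-1))$.

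A set of size $m$ has at most $m^m$ partitions. By Cauchy–Schwarz,
$$V_m\le m^{3m}\sum\prod_iw(H_i)^2,$$
where the sum is over families of total size $m$ that are connected through common sites.

Order each family so that every set after the first meets a site of an earlier one. There are at most $2^m$ choices of sizes, $2b$ choices of a site of the first set, and $2m$ choices of a shared site for each later set. Apply (7) to the sets in reverse order. ∎

The next lemma controls the dependence caused by labeling without replacement. We write $(b)_r=b(b-1)\cdots(b-r+1)$. The cumulant of a set function is obtained by treating its values as mixed moments.

**Lemma C.4.** *For $\alpha\in[J]$, let $r_\alpha\ge0$ and $l_\alpha\ge1$ be integers. Write $r(A),l(A)$ for their sums over $A\subseteq[J]$. Let $v=r([J])+l([J])$ satisfy $4v^2\le b$, and let $b/2\le b_1\le b$.*

*Suppose $\mu(\emptyset)=1$, $|\mu|\le1$, and $\mu(A)=\prod_{i=1}^c\mu(A\cap B_i)$ for a partition $B_1,\dots,B_c$ of $[J]$. Then the cumulant of*
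$$A\mapsto\frac{\mu(A)}{(b_1)_{r(A)}(b)_{l(A)}}$$
*is at most $(C_0v)^{C_0v}b^{-v-c+1}$ in absolute value.*

*Proof.* Put
$$L_A(z)=\prod_{0\le i<r(A)}(1-izb/b_1)^{-1}\prod_{0\le i<l(A)}(1-iz)^{-1},$$
and let $\Phi(z)$ be the cumulant of $\mu(A)L_A(z)$. The required cumulant is $b_1^{-r([J])}b^{-l([J])}\Phi(1/b)$. On the disc $|z|\le1/(4v^2)$, the product of the $|L_A|$ over any partition is at most $2$. Hence $|\Phi|\le2J^J$ there.

We claim that $\Phi(z)=O(z^{c-1})$ at zero. By continuity in the values of $\mu$ on the subsets of each $B_i$, we may assume that $\mu$ has no zeros.

The coefficient of $z^a$ in $\log L_A$ is a polynomial of degree at most $a+1$ in the indicators $1_{\alpha\in A}$. Thus $\log L_A=\sum_{\emptyset\ne T\subseteq A}a_T(z)$, with $a_T=O(z^{|T|-1})$. Multiplicative Möbius inversion writes $\mu(A)$ as a product of factors indexed by subsets of $A$ lying in a single $B_i$. Together these give
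$$\mu(A)L_A(z)=\prod_{\emptyset\ne T\subseteq A}(1+u_T(z)),\qquad u_T=O(z^{d(T)-1}),$$
where $d(T)$ is the number of parts $B_i$ met by $T$.

Expand the product and group each term by connected components. This identifies $\Phi$ with the sum of $\prod_{T\in\mathcal T}u_T$ over connected hypergraphs $\mathcal T$ on $[J]$. Each has $\sum_T(d(T)-1)\ge c-1$, which proves the claim.

Schwarz's lemma now gives $|\Phi(1/b)|\le2J^J(4v^2/b)^{c-1}$. ∎

### C.4 Counting with Side Information

**Lemma C.5.** *Inequality (7) holds in cases (a) and (b).*

*Proof.* **Expansion over labelings.** Let $|H|=m$, and let $v\le2m$ be its number of unmarked sites, including columns. For a labeling $\phi$ of the sites, let $F^\phi(H)$ be the resulting product of signs. In case (b), the marked rows use their known labels. By multilinearity,
$$w(H)=\sum_\phi\operatorname{cum}\big(1\{\pi=\phi\text{ on }V(H_\alpha)\}\,F^\phi(H_\alpha):\alpha\in[J]\big).\tag{8}$$

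Call $\phi$ *proper* if its restriction to each component has positive probability. Only proper labelings contribute. Every color must also occur an even number of times, since otherwise flipping its sign negates the cumulant.

The *pattern* of $\phi$ consists of the partition of the entries by color and the partition of the sites by zone. Call the parts of the latter *classes*. Join two classes when an entry has an end in each, and let $c$ be the number of connected components of this *class graph*. These components partition $[J]$ into $c$ parts.

For $A\subseteq[J]$, put $H_A=\bigcup_{\alpha\in A}H_\alpha$ and $V_A=V(H_A)$. The mixed moment in (8) is the product of $\nu_i(\phi(i))$ over the marked sites in $V_A$, times the expression of Lemma C.4. There $b_1$ is the total number of unmarked rows, $r(A)$ and $l(A)$ count the unmarked rows and the columns in $V_A$, and
$$\mu(A)=1\{\phi\text{ injective on }V_A\}\;\mathbb EF^\phi(H_A)\prod_{\text{marked }i\notin V_A}\big(1-\nu_i(\phi(V_A))\big).$$
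This function factors over the $c$ parts. Indeed, equal labels lie in one zone, entries of one color have their columns in one zone, and each $\nu_i$ is supported in one zone. Lemma C.4 gives
$$|w(H)|\le K_m\sum_{\text{patterns}}b^{1-c}\,W.\tag{9}$$
Here $W$ is the probability of a proper labeling with the given pattern when the sites are labeled independently: unmarked sites uniformly, and marked sites by their $\nu_i$.

Describe $H$ by an abstract graph, with the types of its sites and the distinguished site $o$, and by a *placement* of that graph in the table. There are at most $K_m$ abstract graphs and patterns. By (9) and Cauchy–Schwarz, it suffices to fix both and prove
$$b^{2-2c}\sum_{\text{placements}}W^2\le K_mR^m.\tag{10}$$

Each entry has a *partner*, meaning another entry of the same color. Partners cannot share a site. Otherwise freeness would give their other ends equal labels, contrary to properness. For partners $(i,j)$ and $(i',j')$, there is a unique $h$ with
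$$\phi(i')=h\phi(i),\qquad\phi(j')=h\phi(j).\tag{11}$$
In particular, any three of these four labels determine the fourth.

**Case (a).** By the partner property, every class has at least two sites. A class contains at most two marked rows, and these belong to one demonstration.

Take a rooted spanning forest of the class graph, with the class of $o$ as one root. Write $W^2$ using two independent labelings. We sum over the placement and both labelings of one class at a time, starting from the leaves. A class with $u$ unmarked sites contributes at most the following factor, whatever the labels of its parent.

1. *No marked rows and $u\ge3$.* All labels must lie in one zone, which has at most $2g$ elements. The factor is
$$b^u(2g/b)^{2(u-1)}\le(16g^4/b)^{u-2}\le1.$$
2. *Some marked row and $u\ge1$.* The marked rows have at most $2Q$ placements, and they fix the zone. The factor is
$$2Q\,b^u(2g/b)^{2u}\le8Qg^2/b\le1.$$
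3. *Exactly two sites, both unmarked.* If the class is not a root, apply (11) to an entry joining it to its parent. The parent's labels fix $h$, so one label in the class determines the other. The factor is $b^2b^{-2}=1$. For a root it is at most $4g^2$.
4. *Exactly two sites, both marked.* If the class is not a root, its parent fixes elements $h,\bar h$ in the two labelings, as in item 3. Summing over the demonstration and the two orders of its rows gives at most
$$\sum_j\Big[\nu_{i_j'}(ha_j)\nu_{i_j'}(\bar ha_j)+\nu_{i_j'}(h^{-1}a_j)\nu_{i_j'}(\bar h^{-1}a_j)\Big]\le2\gamma^2 .$$
For a root the factor is at most $2Q$.

The position of $o$ is fixed. This removes a factor $b$ from its class if $o$ is unmarked, and a factor $2Q$ if it is marked. That class therefore contributes at most $1$. Each other root contributes at most $b$.

Each class of type 4 accounts for at least two entries, and different such classes account for different entries. Consequently
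$$\sum_{\text{placements}}W^2\le b^{c-1}(1+2\gamma^2)^{m/2},\tag{12}$$
which implies (10).

**Case (b).** Call an entry *anchored* if its row is marked. In each color class that contains anchored entries, designate one of them. There are at most $m/2$ designated entries, so their rows can be chosen in at most $(1+2Q)^{m/2}$ ways. Fix these rows. We claim that at most $b^{v/2}g^c$ labelings of the sites remain possible.

Every column class has at least two sites. Root each tree of a spanning forest at a column class, and choose labels from the roots outward. We use $g^2\le b$ throughout. A root with $u$ sites has at most $bg^{u-1}\le b^{u/2}g$ labelings.

For another class with $u$ sites, take an entry joining it to its parent. Choose an unanchored partner if one exists, and the designated partner otherwise.

- If the partner is unanchored, or the class consists of columns, then $u\ge2$. By (11), one label in the class is determined by another. This leaves at most $bg^{u-2}\le b^{u/2}$ choices.
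- Otherwise, (11) determines one row label outright. This leaves at most $g^{u-1}\le b^{u/2}$ choices.

This proves the claim. By (11), the site labels and the designated rows determine the rows of all anchored entries. Hence $W\le b^{-v/2}g^c$, and the sum of $W$ over all choices of anchored rows is at most $(1+2Q)^{m/2}b^{-v/2}g^c$.

The sites have at most $b^{v-1}$ placements. The left side of (10) is therefore at most
$$b^{1-2c}g^{2c}(1+2Q)^{m/2}\le(1+2Q)^{m/2}.\qquad∎$$

### C.5 Proof of Theorem 5.2

**Cases (a) and (b).** Lemmas C.3 and C.5 give
$$\frac1{b^2}\sum_{m=1}^{D+1}m(2\lambda)^{m-1}V_m\le\frac Rb\sum_{m=1}^{D+1}K_m(sR)^{m-1}.$$
For $2\le m\le D+1$, we have $K_m\le(C_1D)^{C_1(m-1)}$ with $C_1$ absolute. By (1), the last sum is bounded by an absolute constant once $C$ is large.

Also $R\lesssim\sqrt n$ and $\lambda\lesssim s\le C^{-C}$. For large $C$, Lemma C.2 therefore gives conditional risk at least $0.9/4$. By Lemma C.1, the average risk is at least $0.98\cdot0.9/4>1/5$.

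**Case (c).** Write $C_2=\{\pm1\}$ and build the instance of App. C.1 from $G_0$. Give the rows independent uniform signs $\varepsilon_i$, and put $S_{ij}=\varepsilon_iF(\pi(i),\pi(j))$. Let $(h_0,\tau)\in G$ act by
$$(i,\sigma)\mapsto(i',\tau\sigma\varepsilon_i\varepsilon_{i'}),\qquad(j,\sigma')\mapsto(j',\tau\sigma'),$$
where $\pi(i')=h_0\pi(i)$ and $\pi(j')=h_0\pi(j)$. These actions are free and preserve (6).

Reveal and discard the true demonstrations with $h_0=1$. They have the form $((i,\sigma),(i,-\sigma))$ and carry no information. In every other true demonstration, $\tau$ is uniform given $h_0$. The observed signs are therefore independent of $\varepsilon$, $\pi$, the elements $h_0$ and the truth values.

The proof of Lemma C.1 now applies to $G_0$, and $\varepsilon$ remains uniform and independent. Each remaining demonstration is true with a given $h_0$ with probability at most $2p/(g-2)\le4p/g$. Thus $\gamma\le4p\sqrt Q/g$.

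If some row has odd degree in $H$, flipping its sign $\varepsilon_i$ shows that $w(H)=0$. Otherwise these signs cancel in every component, and the argument for case (a) applies. Each class of type 4 now accounts for at least four entries, so the exponent $m/2$ in (12) becomes $m/4$. This gives (7) with $R=(1+p\sqrt Q/g)^{1/2}$, and the conclusion follows as above. ∎
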